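# Computation of quadratic forms of the exponential of dissipative matrices with an order-optimal number of resolvents in a fixed number of parallel rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadrature formulas for the matrix exponential contain an oscillatory integral whose cost grows linearly with the imaginary extent $\beta$ of the spectrum. We determine how far this cost can be reduced when only a quadratic form $b^*\exp(A)b$ is wanted. We assume that $\|b\|_2=1$, that the numerical range of $A$ lies in the half-strip $\operatorname{Re}z\le0$, $|\operatorname{Im}z|\le\beta$, and that a method sees only exact values of $b^*(\zeta I-A)^{-1}b$. Let the root-mean-square tolerance $\varepsilon$ satisfy $\beta^{-1/2}\le\varepsilon\le1/3$. For every fixed number $R$ of parallel rounds, the best randomized method needs a number of evaluations of exact order $\varepsilon^{-2}(\varepsilon^2\beta)^{1/R}$. With unrestricted rounds, $O(\varepsilon^{-2}\log(\mathrm e\varepsilon^2\beta))$ evaluations suffice, and order $\varepsilon^{-2}+\log\beta/\log\log\beta$ is necessary. Deterministic methods need order $\beta$, however adaptive they are.

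## 1 Introduction

We study the cost of computing the exponential of a matrix $A\in\mathbb C^{m\times m}$ from its resolvents. Formulas of the type

$$\exp(A)\approx\sum_{j=1}^n c_j(\zeta_jI-A)^{-1}\tag{1.1}$$

are attractive because the shifted systems can be solved simultaneously. They come from the Bromwich integral [2, 3] or from Fourier integrals [4]. Often only an entry or a quadratic form of $\exp(A)$ is needed, and (1.1) then becomes a method for inverting a scalar Laplace transform. Deniskin and Poloni [5] bound the error of such methods in terms of the numerical range of $A$.

Suzuki and Tanaka [1] consider eigenvalues whose imaginary parts reach a large value $\beta$. Their rectangular contour leaves one oscillatory integral, over a segment of half-length $\alpha>\beta$. At a fixed distance between the spectrum and the imaginary axis, their error bound for this integral calls for a number of nodes at least proportional to $\alpha$. They mention Filon and Levin methods as possible remedies, and adaptivity as a merit of the rule used on the rest of the contour. The rational approximations of [6, 7] also have degree at least linear in $\beta$. Adaptive choices of shifts are used in rational Krylov methods [8].

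This raises two questions. Can any choice of nodes and any processing of the values evaluate the remaining oscillatory integral with $o(\beta)$ resolvents? If so, how much parallelism must be given up?

We answer them for quadratic forms, when the numerical range lies in the left half-strip of half-width $\beta$ and the data are exact values of $b^*(\zeta I-A)^{-1}b$. Let $n_R(\beta,\varepsilon)$ be the least number of values with which a randomized method attains root-mean-square error $\varepsilon$ in $R$ parallel rounds. For $\beta^{-1/2}\le\varepsilon\le1/3$ we prove

$$c_R\,\varepsilon^{-2}(\varepsilon^2\beta)^{1/R}\le n_R(\beta,\varepsilon)\le210R\,\varepsilon^{-2}(\varepsilon^2\beta)^{1/R},\tag{1.2}$$

where $c_R>0$ depends only on $R$. At fixed accuracy, a second round thus lowers the cost from $\beta$ to $\sqrt\beta$. Unrestricted rounds lower it to $O(\log\beta)$, which is optimal up to a factor $\log\log\beta$. The cost remains at least linear in $\beta$ for deterministic methods, for tolerances below $\beta^{-1/2}$, and for approximating the whole vector $\exp(A)b$ by a combination of resolvents. To our knowledge, both the sublinear upper bounds and the lower bound in (1.2) are new.

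Novak [9] showed that adaptivity and randomization together can beat either alone, for the integration of monotone functions. See [10] for later results, and [11] for the role of rounds in sparse recovery. Our method uses the familiar idea of sampling by successive conditional masses [12]. The lower bound follows the outline of round elimination [13]. Its difficulty is that one exact resolvent value depends on the whole spectrum and has infinitely many digits. We overcome this by combining Crofton's formula with localizing multipliers, a device known from the theory of Christoffel functions.

Section 2 fixes the setting and gives an integral formula. Section 3 describes the method, and Section 4 states the lower bounds. The proofs are collected in Section 5, and Section 6 lists what remains open.

## 2 Integral formula for quadratic forms of the exponential function

### 2.1 Setting

Let $\mathcal S_\beta=\{z\in\mathbb C\mid\operatorname{Re}z\le0,\ |\operatorname{Im}z|\le\beta\}$. Let $\mathcal A_\beta$ be the set of pairs $(A,b)$, of any dimension, such that $\|b\|_2=1$ and the numerical range of $A$ lies in $\mathcal S_\beta$. For normal matrices, such as the test matrices of [1], this is a condition on the eigenvalues. Put

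$$F(\zeta):=b^*(\zeta I-A)^{-1}b\qquad(\zeta\notin\mathcal S_\beta).$$

A *method with $R$ rounds and $n$ evaluations* chooses, in each round, a list of nodes outside $\mathcal S_\beta$ and receives the values of $F$ there. It uses at most $n$ nodes in total and then outputs a number. Each list and the output are Borel functions of a random seed and of the values received in earlier rounds. The *error* of the method is

$$\sup_{(A,b)\in\mathcal A_\beta}\left(\mathbb E\,|\text{output}-b^*\exp(A)b|^2\right)^{1/2}.$$

We write $n_R(\beta,\varepsilon)$ for the least $n$ that permits error at most $\varepsilon$, and set $n_\infty:=\min_Rn_R$.

### 2.2 Formula on a finite interval

Let $\operatorname{Re}\zeta>0$ and $v=(\zeta I-A)^{-1}b$. Then $\operatorname{Re}F(\zeta)=\operatorname{Re}v^*(\zeta I-A)v>0$. Moreover, $\zeta F(\zeta)\to1$ at infinity. The Herglotz–Nevanlinna theorem therefore gives a probability measure $\mu$ on $\mathbb R$ with

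$$F(\zeta)=\int\frac{\mathrm d\mu(y)}{\zeta-\mathrm iy}\quad(\operatorname{Re}\zeta>0),\qquad b^*\exp(A)b=\int\mathrm e^{\mathrm iy}\,\mathrm d\mu(y).\tag{2.1}$$

The second identity follows from the first by uniqueness of Laplace transforms. We write $\mu(f)=\int f\,\mathrm d\mu$.

Since $\operatorname{Re}F(1+\mathrm ix)=\int(1+(x-y)^2)^{-1}\mathrm d\mu(y)$, the integral

$$J_\alpha:=\frac{\mathrm e}{\pi}\int_{-\alpha}^{\alpha}\mathrm e^{\mathrm ix}\operatorname{Re}F(1+\mathrm ix)\,\mathrm dx$$

equals $b^*\exp(A)b$ when $\alpha=\infty$. The resolvent norm is at most the reciprocal of the distance to the numerical range. Hence, for $|\operatorname{Im}\zeta|>\beta$,

$$|F(\zeta)|\le(|\operatorname{Im}\zeta|-\beta)^{-1},\qquad|F'(\zeta)|\le(|\operatorname{Im}\zeta|-\beta)^{-2}.\tag{2.2}$$

One integration by parts in each tail gives the following theorem.

**Theorem 2.1.** For $(A,b)\in\mathcal A_\beta$ and $\alpha>\beta$,

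$$|b^*\exp(A)b-J_\alpha|\le\frac{4\mathrm e}{\pi(\alpha-\beta)}.$$

The integral $J_\alpha$ is the counterpart of the oscillatory integral of [1]. Taking the real part has made its amplitude positive, so we can sample from it.

## 3 Approximation formula by adaptive random sampling

Let $f$ be a real rational function that is bounded on $\mathbb R$ and has simple poles. By (2.1), $\int(y-\bar z)^{-1}\mathrm d\mu(y)=-\mathrm iF(\mathrm i\bar z)$ for $\operatorname{Im}z>0$. Partial fractions therefore give $\mu(f)$ from one evaluation of $F$ per conjugate pair of poles.

### 3.1 A rational partition of unity

For $y\in\mathbb R$ and $\operatorname{Im}w>0$, define

$$\Lambda(y,w):=\frac{|y-w|^2}{\operatorname{Im}w}.$$

This quantity measures how precisely $w$ locates $y$. The function $1/(\pi\Lambda(\cdot,w))$ is a Cauchy probability density.

Given $w$, an integer $p\ge4$ and an angle $\vartheta$, put

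$$L=2p-2,\qquad\omega=\mathrm e^{2\pi\mathrm i/L},\qquad\xi=\xi(y)=\mathrm e^{\mathrm i\vartheta}\frac{y-w}{y-\bar w}.$$

Let $K(\xi)=|1+\xi+\dots+\xi^{p-1}|^4$ be the Jackson kernel and let $K_0=p(2p^2+1)/3$. The *partition of order $p$ at $w$* consists of the functions $\psi_k$ and the points $w_k$ defined by

$$\psi_k(y)=\frac{K(\xi\omega^{-k})}{L(K_0+\xi^L+\xi^{-L})},\qquad\xi(w_k)=\Bigl(1-\frac2p\Bigr)\omega^k\qquad(k=1,\dots,L).\tag{3.1}$$

**Lemma 3.1.** The rational functions $\psi_k$ are nonnegative on $\mathbb R$ and sum to $1$. Their poles are simple and lie in a common set of $L$ conjugate pairs. By the choice of $\vartheta$, this set can avoid any given finite set. Furthermore,

$$\sum_{k=1}^L\psi_k(y)\Lambda(y,w_k)\le\frac4p\,\Lambda(y,w)\qquad(y\in\mathbb R).\tag{3.2}$$

### 3.2 Approximation formula for $J_\alpha$

For $R\ge2$, set

$$\alpha=8\beta,\qquad M=\lceil20\varepsilon^{-2}\rceil,\qquad p=\lceil4(\varepsilon^2\beta)^{1/R}\rceil.$$

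The method averages $M$ independent copies of the following random variable $Z$, computed in parallel.

**Step 1.** Set $\phi=1$ and $w=\mathrm i\alpha$.

**Step 2 (rounds $1,\dots,R-1$).** Form a partition at $w$ whose poles avoid those of $\phi$. Its order is $Mp$ in round 1, where all copies share it, and $p$ in later rounds. Draw $k$ with probability $\mu(\phi\psi_k)/\mu(\phi)$, and replace $(\phi,w)$ by $(\phi\psi_k,w_k)$.

**Step 3 (round $R$).** Draw $x_1,\dots,x_p$ independently from the density $1/(\pi\Lambda(\cdot,w+\mathrm i))$, and return

$$Z=\frac{\mathrm e}{p\,\mu(\phi)}\sum_{j:\,|x_j|\le\alpha}\mathrm e^{\mathrm ix_j}\Lambda(x_j,w+\mathrm i)\int\frac{\phi(y)\,\mathrm d\mu(y)}{1+(x_j-y)^2}.$$

Almost surely, all integrands have simple poles. In each round, only the new poles require new evaluations.

For $R=1$ we use the trapezoidal rule in the manner of Dubner and Abate [15]:

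$$\frac{\mathrm e^\sigma}{2}\sum_{|k|\le16\beta/\pi}\mathrm i^k\operatorname{Re}F(\sigma+\mathrm i\pi k/2),\qquad\mathrm e^{2\sigma}=3/\varepsilon.\tag{3.3}$$

**Theorem 3.2.** Let $R\ge1$ and $\beta^{-1/2}\le\varepsilon\le1/3$. The method above has error at most $\varepsilon$. It uses $R$ rounds and at most $210R\,\varepsilon^{-2}(\varepsilon^2\beta)^{1/R}$ evaluations.

We prove Lemma 3.1 and Theorem 3.2 in Sections 5.1 and 5.2.

**Remark 3.3.** By polarization, four applications of the method give any entry of $\exp(A)$ with error at most $2\varepsilon$.

## 4 Lower bounds for the number of resolvents

The main lower bound is the following. We have not optimized its constants.

**Theorem 4.1.** Let $M$, $R$ and $n$ be positive integers with

$$6\pi M\left(10^{12}R^6\lceil n/M\rceil\right)^R\le\beta.\tag{4.1}$$

Then every method with $R$ rounds and $n$ evaluations has error at least $(8M)^{-1/2}$.

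The next bounds hold for any number of rounds. The first two rest on a classical count of sign changes; compare the threshold $\beta/\pi$ in [7].

**Theorem 4.2.** Let $0<\varepsilon\le1/3$.

1. A deterministic method with $n$ evaluations and error at most $\varepsilon$ has $n\ge(1-2\varepsilon)\beta/\pi-2$.
2. There is a pair $(A,b)\in\mathcal A_\beta$ with the following property. If a linear combination of $b$ and $n$ vectors $(\zeta_jI-A)^{-1}b$, $\zeta_j\notin\mathcal S_\beta$, is within $\varepsilon$ of $\exp(A)b$ in the 2-norm, then $n\ge(1-2\varepsilon^2)\beta/\pi-2$.
3. If $4n+5\le2\beta/\pi$, every method with $n$ evaluations has error at least $1/(16\pi\sqrt{n+1})$.

Together with Theorem 3.2, these results determine the cost.

**Theorem 4.3.** Let $\beta^{-1/2}\le\varepsilon\le1/3$. Then (1.2) holds for every $R\ge1$. There are also absolute constants $c,C>0$ such that

$$c\Bigl(\varepsilon^{-2}+\frac{\log\beta}{\log\log\beta}\Bigr)\le n_\infty(\beta,\varepsilon)\le C\varepsilon^{-2}\log(\mathrm e\varepsilon^2\beta).$$

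By monotonicity in $\varepsilon$, it follows that $n_\infty(\beta,\varepsilon)\ge c\beta$ when $\beta\ge9$ and $\varepsilon\le\beta^{-1/2}$. The three theorems are proved in Sections 5.4–5.6.

**Remark 4.4.** The hard matrices are skew-Hermitian. Replacing $A$ by $A-\eta I$ with $\eta>0$ moves the spectrum into the open left half-plane, as assumed in [1], and multiplies the error bounds by $\mathrm e^{-\eta}$. The proofs also allow the method to receive, after each round, all products $u^*v$ and $u^*Av$ in the rational Krylov space generated by $b$ and the nodes used so far. They therefore cover rational Krylov projection with shifts chosen from these numbers.

## 5 Proofs

### 5.1 Proof of Lemma 3.1

On the unit circle, $K$ is a Laurent polynomial of degree $L$. Its two extreme coefficients are $1$, and its constant coefficient is $\sum_{|j|<p}(p-|j|)^2=K_0$. Summation over the $L$th roots of unity keeps only the exponents $0$ and $\pm L$. Thus the denominator in (3.1) is the sum of the numerators.

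Each $\psi_k$ is a polynomial of degree $2L$ in $\xi$ divided by $\xi^{2L}+K_0\xi^L+1$. Since $K_0>2$, the latter has $2L$ simple nonzero roots. They lie off the unit circle and are symmetric with respect to it. The corresponding poles in $y$ move along circles as $\vartheta$ varies, so they meet a given finite set for only finitely many $\vartheta$.

For $|\eta|=1$ we have $K(\eta)|\eta-1|^2\le4|1+\dots+\eta^{p-1}|^2$. The right-hand side has degree $p-1<L$ and constant coefficient $4p$. Hence

$$\sum_k\psi_k(y)|\xi-\omega^k|^2\le\frac{4p}{K_0-2}\le\frac8{p^2}.$$

With $\tau=2/p$, direct substitution gives

$$\frac{\Lambda(y,w_k)}{\Lambda(y,w)}=\frac{|\xi-\xi(w_k)|^2}{1-|\xi(w_k)|^2}=\frac{\tau^2+(1-\tau)|\xi-\omega^k|^2}{\tau(2-\tau)}\le\tau+\frac{|\xi-\omega^k|^2}{2\tau}.$$

Averaging with the weights $\psi_k(y)$ proves (3.2). ∎

### 5.2 Proof of Theorem 3.2

Let $R\ge2$. Each round uses at most $2Mp$ nodes. Since $M\le21\varepsilon^{-2}$ and $p\le5(\varepsilon^2\beta)^{1/R}$, the stated count follows.

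For the analysis, draw after Step 2 a point $Y$ with law $\phi\,\mathrm d\mu/\mu(\phi)$. The probability of a given sequence of indices telescopes to $\mu(\phi)$, so the joint law of the sequence and $Y$ is $\phi(y)\,\mathrm d\mu(y)$. Equivalently, $Y$ has law $\mu$, and given $Y$ each index is drawn with probabilities $\psi_k(Y)$. By (3.2), the final point $w$ satisfies

$$\mathbb E[\Lambda(Y,w)\mid Y]\le\gamma\Lambda(Y,\mathrm i\alpha),\qquad\gamma:=M^{-1}(4/p)^{R-1}.\tag{5.1}$$

The variable $Z$ is the conditional expectation of

$$Z':=\frac{\mathrm e}{p}\sum_{j:\,|x_j|\le\alpha}\frac{\mathrm e^{\mathrm ix_j}\Lambda(x_j,w+\mathrm i)}{1+(x_j-Y)^2}$$

given the indices and the $x_j$. Given $Y$ and $w$, the mean of $Z'$ is $\frac{\mathrm e}\pi\int_{-\alpha}^\alpha\mathrm e^{\mathrm ix}(1+(x-Y)^2)^{-1}\mathrm dx$. This has modulus at most $\mathrm e$, and averaging over $Y$ gives $\mathbb EZ=J_\alpha$. The conditional variance of $Z'$ is at most

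$$\frac{\mathrm e^2}{\pi p}\int_{-\alpha}^\alpha\frac{\Lambda(x,w+\mathrm i)}{(1+(x-Y)^2)^2}\,\mathrm dx.\tag{5.2}$$

Apply the Cauchy–Schwarz inequality to $x-w-\mathrm i=(Y-w)+(x-Y-\mathrm i)$ to get

$$\Lambda(x,w+\mathrm i)\le\Lambda(Y,w)+1+(x-Y)^2.$$

For $|x|\le\alpha$ we also have $\Lambda(Y,\mathrm i\alpha)=\alpha+Y^2/\alpha\le3\alpha(1+(x-Y)^2)$. By (5.1), the mean of (5.2) is therefore at most $\mathrm e^2(1+3\alpha\gamma)/p$. Our parameters give $3\alpha\gamma/p=(6\beta/M)(4/p)^R\le3/10$. Thus

$$\mathbb E|Z|^2\le\mathbb E|Z'|^2\le\mathrm e^2\Bigl(1+\frac14+\frac3{10}\Bigr)<15.$$

By Theorem 2.1, the bias is at most $4\mathrm e/(7\pi\beta)\le\varepsilon/2$. The mean square error is at most $\varepsilon^2/4+15/M\le\varepsilon^2$.

Now let $R=1$. Formula (3.3) has at most $11\beta$ nodes. By (2.1) and Poisson summation, the same sum over all $k\in\mathbb Z$ equals

$$\sum_{j\in\mathbb Z}\mathrm e^{\sigma(1-|1+4j|)}\int\mathrm e^{\mathrm i(1+4j)y}\,\mathrm d\mu(y).$$

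The terms with $j\ne0$ contribute at most $1/(\mathrm e^{2\sigma}-1)\le\varepsilon/2$. Sums of consecutive powers of $\mathrm i$ have modulus at most $\sqrt2$. Summation by parts and (2.2) then bound the two omitted tails together by $\sqrt2\,\mathrm e^\sigma/(7\beta)\le\varepsilon/2$. ∎

### 5.3 Preparation for the lower bounds

Let $\nu$ be a finitely supported measure on $[-\beta,\beta]$ of mass at most $1$. Write $\nu+(1-\nu(\mathbb R))\delta_0=\sum_km_k\delta_{y_k}$. We identify $\nu$ with the input $A=\operatorname{diag}(\mathrm iy_k)$, $b=(\sqrt{m_k})_k$, for which

$$b^*\exp(A)b=1+\int(\mathrm e^{\mathrm iy}-1)\,\mathrm d\nu(y).\tag{5.3}$$

For randomized methods we follow Bakhvalov's standard argument and average over a random $\nu$. By Fubini's theorem, we may then fix the seed.

For nodes $\zeta_1,\dots,\zeta_k$, with repetitions allowed, put $q_j(y)=\prod_{l\le j}|\zeta_l-\mathrm iy|^2$. These polynomials are positive on $[-\beta,\beta]$. The functions $1/q_j$ and $y/q_j$ for $0\le j\le k$, listed as $f_1,\dots,f_{2k+2}$ in order of increasing $j$, form a basis of the real space

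$$V:=\{P/q_k\mid\deg P\le2k+1\}.$$

We call $t=(\nu(f_1),\dots,\nu(f_{2k+2}))$ the *transcript* of the first $k$ nodes. It determines $\nu(\mathbb R)$, the values $F(\zeta_j)$, and the products in Remark 4.4. In particular, each $f_l$ is a Borel function of $t_1,\dots,t_{l-1}$. By induction on $l$, any measure that agrees with $\nu$ on $V$ produces the same nodes and the same transcript.

The following lemma is proved in Appendix A.

**Lemma 5.1.** For $u\in\mathbb R^N$, let $\nu_u=\nu_0+\sum_{j=1}^Nu_jm_j\delta_{x_j}$, where $m_j>0$ and at least $2k+2$ of the points $x_j\in[-\beta,\beta]$ are distinct. Then the set $\Pi(t)$ of vectors $u$ with transcript $t$ is an affine subspace of codimension $2k+2$. For every Borel function $g\ge0$,

$$\int_{\mathbb R^N}g(u)\,\mathrm du=\int_{\mathbb R^{2k+2}}\frac1{\Delta(t)}\Bigl(\int_{\Pi(t)}g\Bigr)\mathrm dt,$$

where the inner integral uses Euclidean measure and $\Delta(t)>0$ does not depend on $\nu_0$.

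We also use Crofton's formula in the following form.

**Theorem 5.2** ([14, Theorem 3.1]). Let $v$ be a smooth curve in $\mathbb R^d\setminus\{0\}$ and let $g$ be a standard Gaussian vector. The expected number of zeros of $\langle g,v(\cdot)\rangle$ is $1/\pi$ times the length of the curve $v/\|v\|$.

### 5.4 Proof of Theorem 4.1

We hide $M$ random bits at the ends of $M$ chains of nested intervals. At every level we add atoms of random mass. These allow us to move the rest of a chain without changing the transcript, so that each round typically reveals at most one level.

By adding dummy nodes, we may assume that every round has exactly $n$ nodes. Put

$$H=704R,\quad G=HR\lceil n/M\rceil,\quad S=2560R^2H^2,\quad B=GS,\quad h_\ell=2\pi B^{R-\ell}.$$

Then $B\le10^{12}R^6\lceil n/M\rceil$, and (4.1) gives $3Mh_0\le\beta$.

**The intervals.** For $j=1,\dots,M$, let $I^j_0=[3(j-1)h_0,(3j-2)h_0)$. At level $\ell=1,\dots,R$, divide $I^j_{\ell-1}$ into $B$ half-open *cells* of length $h_\ell$. Group the cells into $G$ *segments* of $S$ consecutive cells, and the segments into *blocks* of $H$ consecutive segments. Let $X_\ell$ be the set of left endpoints of all $MG$ segments.

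A uniform random digit $d^j_\ell\in\mathbb Z/B\mathbb Z$ selects one cell $I^j_\ell$. Let $c^j_\ell\in X_\ell$ be the left endpoint of its block. A last uniform digit $d^j_{R+1}\in\{0,1\}$ is taken modulo $2$.

**The measure.** Put

$$a(r)=\frac1{1+r^2/H^2},\qquad\kappa=\frac1{8RHM},$$

and note that $\sum_{r\in\mathbb Z}a(r)\le1+\pi H\le4H$. The measure $\nu$ is the sum of the following atoms.

- For each $j$, there is an atom of mass $1/(2M)$ at $\min I^j_R+\pi d^j_{R+1}$.
- For each $\ell\le R$, all $i,j\le M$ and each integer $k\in(-G/2,G/2]$, there is an atom of mass $\kappa\,a(k+(j-i)G)\,U^i_\ell(j,k)$. It lies at the point of $X_\ell\cap I^j_{\ell-1}$ that is $k$ steps from $c^j_\ell$, counted cyclically.

The variables $U^i_\ell(j,k)$ are uniform on $[0,1]$. These variables and the digits are all independent.

Each level places mass at most $4H\kappa=1/(2RM)$ in $I^j_0$. Hence $\nu(I^j_0)\le1/M$, and $\nu$ is an admissible input. All cell endpoints lie in $2\pi\mathbb Z$, so (5.3) gives

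$$b^*\exp(A)b=1-\frac1M\sum_{j=1}^Md^j_{R+1}.\tag{5.4}$$

We first show that, in most cells, moving a unit mass has the same effect on $V$ as a small and rapidly decaying change of the masses on $X_\ell$. For the left endpoint $c$ of a block of level $\ell$, put $\chi_c(y)=a((y-c)/(Sh_\ell))$.

**Lemma 5.3.** Fix $\ell$, the intervals $I^j_{\ell-1}$, and at most $Rn$ nodes with their space $V$. One can declare at most $MB/(4R)$ cells of level $\ell$ *bad* so that the following holds. If $y$ and $y'$ lie in the same good cell, and its block has left endpoint $c$, then there are real numbers $\lambda_x$ with

$$f(y)-f(y')=\sum_{x\in X_\ell}\lambda_xf(x)\quad(f\in V),\qquad|\lambda_x|\le\frac5S\chi_c(x)^2.$$

*Proof.* Let $q$ be the denominator of $V$. Put $Q=q\prod_c\chi_c^{-2}$, where the product runs over all $MG/H$ blocks. Let

$$D=\deg Q+1\le2Rn+4MG/H+1\le7MG/H,\qquad W=\{P/Q\mid\deg P\le D\}.$$

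The space $W$ contains $1$ and every space $\chi_c^2V$. Since $D<|X_\ell|$, summation over $X_\ell$ defines an inner product on $W$. Let $\Phi(y)\in\mathbb R^{D+1}$ be the vector of values of an orthonormal basis. Then

$$\|\Phi(x)\|\le1\quad(x\in X_\ell),\qquad g(y)=\sum_{x\in X_\ell}\langle\Phi(y),\Phi(x)\rangle g(x)\quad(g\in W).\tag{5.5}$$

Consider the spherical curve $\Gamma=(\Phi,1)/\sqrt{1+\|\Phi\|^2}$ on $[0,\beta]$. A Gaussian combination of the coordinates of $(\Phi,1)$ is almost surely a nonzero element of $W$, and so has at most $D$ zeros. By Theorem 5.2, the length of $\Gamma$ is at most $\pi D\le22MG/H$.

Call a cell bad if the arc of $\Gamma$ over its segment is longer than $1/4$, or if the arc over the cell itself is longer than $1/(4S)$. Each condition holds for at most $88MB/H$ cells. The total is at most $176MB/H=MB/(4R)$.

Take a good cell. At the left endpoint of its segment, the angle between $\Gamma$ and $(0,1)$ is at most $\pi/4$ by (5.5). On the cell this angle is at most $\pi/4+1/4<\pi/3$, so $\|\Phi\|\le\sqrt3$. Differentiation gives $\|\Phi'\|\le(1+\|\Phi\|^2)\|\Gamma'\|\le4\|\Gamma'\|$. Therefore $\|\Phi(y)-\Phi(y')\|\le1/S$.

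On the cell, $\chi_c^{-2}$ is at most $4$ and varies by at most $8/(HS)$. Hence the vector $z=\chi_c(y)^{-2}\Phi(y)-\chi_c(y')^{-2}\Phi(y')$ has norm at most $5/S$. Apply (5.5) to $g=\chi_c^2f$, and take $\lambda_x=\langle z,\Phi(x)\rangle\chi_c(x)^2$. ∎

These choices do not depend on the basis and are Borel functions of the nodes. From now on, a cell of level $\ell$ is good or bad with respect to the nodes of the first $\ell$ rounds. Let $\mathcal G_\ell$ be the set of indices $i$ for which $I^i_\ell$ is good.

**Lemma 5.4.** Let $1\le\ell\le R$. There is a random set $\mathcal H_\ell\subset\mathcal G_\ell$ with

$$\mathbb E|\mathcal H_\ell|\ge\mathbb E|\mathcal G_\ell|-\frac M{4R}\tag{5.6}$$

and with the following property. For each vector $s$ of $M$ digits of level $\ell+1$, some probability-preserving map $\Psi_s$ of the sample space adds $s_i$ to $d^i_{\ell+1}$ for every $i\in\mathcal H_\ell$. This map leaves unchanged all other digits, the set $\mathcal H_\ell$, and the transcript of the first $\ell$ rounds.

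*Proof.* Condition on all variables except $d_i:=d^i_{\ell+1}$ and $U^i:=U^i_\ell$ for $i=1,\dots,M$. Let $t$ be the transcript of the first $\ell$ rounds, and let $V$ be the corresponding space.

Let $i\in\mathcal G_\ell$ and $c=c^i_\ell$. Replacing $d_i$ by $0$ moves atoms of total mass at most $1/M$ inside $I^i_\ell$ and changes no masses. By Lemma 5.3, it subtracts $\sum_x\lambda_xf(x)$ from $\nu(f)$ for every $f\in V$, where now $|\lambda_x|\le5\chi_c(x)^2/(SM)$. Under our conditioning, these coefficients depend only on $i$, $t$ and $d_i$.

Each $x\in X_\ell$ carries the atom of exactly one coordinate $U^i(j,k)$. Put $r=k+(j-i)G$. We claim that $|x-c|\ge|r|Sh_\ell$. For $j=i$, this holds because cyclic distance does not exceed ordinary distance. For $j\ne i$, it follows from

$$|x-c|\ge(3|j-i|-1)h_0\ge(|j-i|+\tfrac12)GSh_\ell.$$

Thus $\chi_c(x)\le a(r)$.

Let $u^i(t,d_i)$ be the vector with coordinates $\lambda_x/(\kappa a(r))$. These coordinates are bounded in modulus by the deterministic numbers

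$$\theta^i(j,k):=\frac{40RH}{S}a(r),\qquad\sum_{j,k}\theta^i(j,k)\le\frac{160RH^2}S=\frac1{16R}.$$

Put $\hat U^i=U^i+u^i(t,d_i)$. By construction, replacing $(d_i,U^i)$ by $(0,\hat U^i)$ does not change $\nu$ on $V$.

Let $\mathcal H_\ell$ consist of those $i\in\mathcal G_\ell$ for which $\theta^i\le\hat U^i\le1-\theta^i$ in every coordinate. This condition holds whenever $2\theta^i\le U^i\le1-2\theta^i$. The latter fails with probability at most $4\sum\theta^i\le1/(4R)$, which proves (5.6).

Define $\Psi_s$ by replacing, for each $i\in\mathcal H_\ell$,

$$(d_i,\ U^i)\quad\text{by}\quad\bigl(d_i+s_i,\ \hat U^i-u^i(t,d_i+s_i)\bigr).$$

The new coordinates lie in $[0,1]$. The new measure agrees with the old one on $V$, so it has the same transcript $t$. It follows that $\mathcal G_\ell$, the vectors $\hat U^i$ and $\mathcal H_\ell$ are unchanged. Hence $\Psi_s$ is a bijection with inverse $\Psi_{-s}$.

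Finally, apply Lemma 5.1 to $U=(U^1,\dots,U^M)$ for each value of $d=(d_i)$. This is allowed because $|X_\ell|\ge2Rn+2$. Only $\nu_0$ depends on $d$. The law of $(d,U)$ is therefore a mixture of the Euclidean measures on the sections of the unit cube by the affine spaces $\Pi_d(t)$, with weights that depend on $t$ but not on $d$. For fixed $t$, the bijection $\Psi_s$ acts by a translation on each of the finitely many pieces where $d$ and $\mathcal H_\ell$ are constant. It therefore preserves the law. ∎

*Proof of Theorem 4.1.* The nodes of round 1 are fixed, so Lemma 5.3 gives $\mathbb E|\mathcal G_1|\ge M-M/(4R)$.

Let $\ell<R$. The map $\Psi_s$ preserves the intervals $I^j_\ell$ and the nodes of the first $\ell+1$ rounds. It therefore preserves the set of bad cells of level $\ell+1$. Apply it with a uniform random $s$. For each $i\in\mathcal H_\ell$, the cell $I^i_{\ell+1}$ becomes uniform among the $B$ cells of $I^i_\ell$. There are at most $MB/(4R)$ bad cells in all, and $\Psi_s$ preserves probability, so

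$$\mathbb E|\mathcal G_{\ell+1}|\ge\mathbb E|\mathcal H_\ell|-\frac M{4R}.$$

Together with (5.6), this gives $\mathbb E|\mathcal H_R|\ge M/2$.

At level $R$, the map $\Psi_s$ does not change the output. For uniform $s$, the quantity (5.4) has variance $|\mathcal H_R|/(4M^2)$. The mean square error is therefore at least $\mathbb E|\mathcal H_R|/(4M^2)\ge1/(8M)$. ∎

### 5.5 Proof of Theorem 4.2

We may assume that exactly $n$ nodes are used. Let $y_1,\dots,y_N$ be consecutive multiples of $\pi$ in $[-\beta,\beta]$, and put $v_k=\mathrm e^{\mathrm iy_k}=\pm1$.

Let $f\in V$. If $v_kf(y_k)>0$ for two consecutive indices, then $f$ has a zero between the two points. This happens for at most $2n+1$ of the $N-1$ consecutive pairs. Each index belongs to at most two pairs, so $v_kf(y_k)\le0$ for at least $N/2-n-1$ indices. Hence

$$\sum_k|v_k-f(y_k)|^r\ge N/2-n-1\qquad(r=1,2).\tag{5.7}$$

By duality between $\ell^1$ and $\ell^\infty$, there is $h\in[-1,1]^N$ with

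$$\sum_kh_kf(y_k)=0\quad(f\in V),\qquad\langle h,v\rangle\ge N/2-n-1.\tag{5.8}$$

We take the solution of least Euclidean norm, which is a Borel function of the nodes.

For parts 1 and 2, use all $N>2\beta/\pi-1$ available points, and let $\nu$ be the uniform probability measure on them. Choose $h$ for the nodes that the deterministic method uses on $\nu$. The two probability measures with masses $(1\pm h_k)/N$ give the same transcript, and their quadratic forms differ by $2\langle h,v\rangle/N$. Thus $\varepsilon\ge1/2-(n+1)/N$, which gives part 1.

A linear combination as in part 2 has the form $g(A)b$ with $\operatorname{Re}g(\mathrm iy)\in V$. By (5.7) with $r=2$, we get $\varepsilon^2\ge1/2-(n+1)/N$, which gives part 2.

For part 3 we use the argument behind the van Trees inequality [16]. Take $N=4n+4$ and masses $(1+U_k)/(2N)$, where the $U_k$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. Condition on the transcript, and then on the line $u+\mathbb Rh$ that contains $U$. By Lemma 5.1, the parameter $s$ on this line has a density

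$$\rho(s)\propto\prod_k\cos^2\bigl(\pi(u_k+sh_k)/2\bigr)$$

on the interval where the line meets the cube. Both $\rho$ and $\rho'$ vanish at the endpoints.

Along the line, the output is constant. By (5.3) and (5.8), the quantity $\mathcal E=\operatorname{Re}(b^*\exp(A)b-\text{output})$ has slope $\langle h,v\rangle/(2N)\ge1/8$. Integrating by parts on each line and then averaging, we obtain

$$-\mathbb E\Bigl[\mathcal E\frac{\rho'}\rho\Bigr]\ge\frac18,\qquad\mathbb E\Bigl(\frac{\rho'}\rho\Bigr)^2=-\mathbb E(\log\rho)''\le\frac{\pi^2}2\sum_k\mathbb E\sec^2\frac{\pi U_k}2=\pi^2N.$$

The Cauchy–Schwarz inequality gives $\mathbb E\mathcal E^2\ge1/(64\pi^2N)$, which is part 3. ∎

### 5.6 Proof of Theorem 4.3

The upper bounds follow from Theorem 3.2, with $R=\lceil\log(\mathrm e\varepsilon^2\beta)\rceil$ for $n_\infty$. At least one evaluation is needed, because the scalars $A=0$ and $A=\mathrm i\pi$ give the values $1$ and $-1$.

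Let $n=n_R(\beta,\varepsilon)$, and put

$$C_R=6\pi(10^{12}R^6)^R,\qquad M=\max\{1,\lfloor\varepsilon^{-2}/C_R\rfloor\}.$$

Then $1/(8M)>\varepsilon^2$, so (4.1) must fail. This means that $\lceil n/M\rceil>(\beta/(C_RM))^{1/R}$. If $M\ge2$, the right-hand side is at least $1$. Hence $n\ge M$ in all cases, and $\lceil n/M\rceil\le2n/M$. Since $M\ge\varepsilon^{-2}/(2C_R)$, we obtain (1.2) with $c_R=1/(4C_R)$.

Now let $n=n_\infty(\beta,\varepsilon)$. A method with $n$ evaluations needs at most $n$ rounds. Theorem 4.1 with $M=1$ and $R=n$ gives $6\pi(10^{12}n^7)^n>\beta$. Thus $n$ is at least a constant multiple of $\log\beta/\log\log\beta$. By part 3 of Theorem 4.2, it is also at least a constant multiple of $\min\{\beta,\varepsilon^{-2}\}=\varepsilon^{-2}$. ∎

## 6 Concluding remarks

For quadratic forms on $\mathcal A_\beta$ and tolerances $\varepsilon\le1/3$, the oscillatory integral can be evaluated with $o(\beta)$ resolvents exactly when $\varepsilon^2\beta\to\infty$. Doing so requires both randomization and more than one round. Formula (1.2) gives the exact order of the gain for each fixed number of rounds.

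Two matters remain open. First, with unrestricted rounds our bounds differ by a factor $\log\log\beta$ at fixed $\varepsilon$, and by at most a logarithmic factor in general. We expect the upper bound to be sharp but have not proved it. Second, the method is analyzed in exact arithmetic, and we report no numerical experiments. The effect of rounding errors on its partial fraction expansions has yet to be studied.

## Appendix A Proof of Lemma 5.1

Let $v_l=(m_jf_l(x_j))_j\in\mathbb R^N$. A nonzero element of $V$ has at most $2k+1$ zeros, so $v_1,\dots,v_{2k+2}$ are linearly independent. Let $\Pi_l$ be the affine space defined by

$$\nu_0(f_r)+\langle v_r,u\rangle=t_r\qquad(r\le l).$$

Then $\Pi_0=\mathbb R^N$ and $\Pi_{2k+2}=\Pi(t)$. Both $\Pi_{l-1}$ and $v_l$ are determined by $t_1,\dots,t_{l-1}$. Let $\Delta_l$ be the distance from $v_l$ to the span of $v_1,\dots,v_{l-1}$. Fubini's theorem on $\Pi_{l-1}$ gives

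$$\int_{\Pi_{l-1}}g=\frac1{\Delta_l}\int_{\mathbb R}\Bigl(\int_{\Pi_l}g\Bigr)\mathrm dt_l.$$

Iteration proves the formula with $\Delta(t)=\prod_l\Delta_l$, which does not involve $\nu_0$. ∎
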